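\documentclass[10pt, onecolumn, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\rea{\mathbb{R}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A sharp quadratic bound on the settling time of a frictionless robotic arm under saturated energy shaping with bounded-rate parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With bounded inputs, a fully actuated arm that can compensate gravity can be brought from a large speed $v$ to a set point in time of order $v$. We show that saturated energy shaping cannot always do so if its virtual states, gains, and feedforward terms vary at bounded rates. We exhibit a frictionless arm, with one prismatic and two revolute joints, on which every such controller needs time of order at least $v^{2}$ from an open cone of initial conditions. On the same arm, arbitrarily small disturbances make the speed diverge if it starts high enough. The class contains the position-feedback controller of van der Veen, Borja, and Scherpen for references with bounded jerk, and all bounded inputs that are rate-limited or held over a fixed sampling period. For set-point regulation, the exponent is sharp. With constant diagonal gains, their controller can need time of order at least $v^{3}$, but saturating one more term gives $v^{2}$.
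\end{abstract}

\section{Introduction}

Passivity-based control can stabilize a robotic arm without velocity sensors or observers. The arm is tied by a virtual spring to a damped virtual state, and the inputs remain bounded if the spring force saturates. Designs of this kind achieve global set-point regulation of fully actuated systems \cite{LKOS,BCS}; see \cite{WBS} for flexible joints. In \cite{VBS}, van der Veen, Borja, and Scherpen extend the approach to trajectory tracking and test it on the Philips Experimental Robot Arm (PERA). They suggest systematic tuning and variable gains as ways to improve its performance.

The literature on these controllers deals mainly with convergence. Semi-global tracking with bounded inputs is established in \cite{LN}. In the presence of viscous friction, global tracking with bounded inputs is obtained in \cite{ZAS}, and \cite{NH} shows that any amount of such friction makes a linear position-feedback loop input-to-state stable. The closest negative result that we know of is \cite{ZZG}, which constructs an inertia matrix for which no PID controller with scalar gains achieves global regulation. We are not aware of an earlier superlinear lower bound on the settling time for this family of designs.

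The main contribution of this work is to determine, to order of magnitude, how far the settling time of \cite{VBS} can be improved within its design philosophy. We consider saturated potential forces whose parameters vary at bounded rates. We prove that, for a suitable frictionless pan--tilt arm on a rail, none of them settles faster than quadratically in the initial speed (Proposition \ref{pro:main}). The reason is that invariant tori of the free motion confine the revolute joints. At speed $v$, the tori that the controller can cross in unit time fill a volume of order at most $v^{-2}$. The result relates to previous work as follows.
\begin{itemize}
\item The bound covers every tuning of the saturated controller of \cite{VBS}, as well as bounded gains that vary at bounded rates. The parameters may even be computed from the full state.
\item In contrast to \cite{ZZG}, the example is a serial arm, and the controllers may have any number of states.
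\item In contrast to the damped case \cite{NH}, no controller in the class keeps all solutions of this arm bounded under small disturbances.
\item We add rates to the regulation result of \cite{BCS}. With constant diagonal gains, its settling time can be cubic or worse (Proposition \ref{pro:cubic}). A small modification is at most quadratic on every arm satisfying the usual boundedness assumptions (Proposition \ref{pro:upper}).
\end{itemize}
Our tools are classical: KAM theory, first-order averaging \cite{AKN}, and the subharmonic Melnikov method \cite{GH}.

Section \ref{sec:prel} defines the class of controllers and recalls two results from KAM theory. Section \ref{sec:an} proves general lower and upper bounds. Section \ref{sec:app} applies them to the rail-mounted arm and examines the controller of \cite{VBS}. Section \ref{sec:con} discusses the limitations.

\section{Preliminaries and problem formulation}\label{sec:prel}

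\subsection{Fully actuated systems and slow energy shaping}
We use the frictionless port-Hamiltonian model of \cite{VBS}, with a matched disturbance $d$:
\begin{equation}\label{eq:ph}
\dot q=\frac{\partial H}{\partial p},\qquad \dot p=-\frac{\partial H}{\partial q}+u+d,\qquad H=\frac12p^{\top}M^{-1}(q)p+V(q).
\end{equation}
Here $q,p\in\rea^{n}$, so angles are not identified modulo $2\pi$. The \textit{speed} is $v:=(\dot q^{\top}M(q)\dot q)^{1/2}$. Unless stated otherwise, $d=0$.

\begin{assumption}\label{ass1}
$M$ and $V$ are smooth, $M$ is positive definite, and $M$, $M^{-1}$, $\partial M/\partial q_i$, and $\nabla V$ are bounded.
\end{assumption}

For a reference $q_d$ with bounded velocity and $\varepsilon>0$, the \textit{settling time} $T_\varepsilon$ is the infimum of the times after which $|q-q_d|+|\dot q-\dot q_d|\le\varepsilon$ holds permanently. Given $\alpha_i,\beta_i>0$, put
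\begin{equation*}
U_0(z):=\sum_{i=1}^{n}\frac{\alpha_i}{\beta_i}\ln\cosh(\beta_iz_i),\qquad \sigma(z):=\nabla U_0(z)=\big(\alpha_i\tanh(\beta_iz_i)\big)_{i=1}^{n}.
\end{equation*}
The saturated controller of \cite{VBS} is
\begin{equation}\label{eq:vbs}
u=\nabla V(q)+u_{\tt ff}(t)-\sigma(z),\qquad z=q-q_d+x_c,\qquad \dot x_c=-R_c\big(\sigma(z)+K_cx_c\big),
\end{equation}
where $R_c,K_c$ are positive definite and $u_{\tt ff}$ is the inertial torque along $q_d$. We study a much larger class.

\begin{definition}[Slow energy-shaping law]\label{def:slow}
Fix a compact convex set $\Lambda\subset\rea^{k}$, a constant $L$, and a function $U$ that is smooth near $\rea^n\times\Lambda$. A controller is a slow energy-shaping law if, along each closed-loop solution,
\begin{equation}\label{eq:slow}
u=\nabla V(q)-\frac{\partial U}{\partial z}\big(q+w(t),\lambda(t)\big),
\end{equation}
and the following conditions hold.
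\begin{itemize}
\item[\textbf{S1}] The function $\partial U/\partial z$ and each of its derivatives are bounded on $\rea^n\times\Lambda$. For each prismatic joint $i$, the same holds for $(1+z_i^2)\,\partial^2U/\partial z_i\partial z$.
\item[\textbf{S2}] The signal $w$ is $L$-Lipschitz. The signal $\lambda$ takes values in $\Lambda$, is piecewise Lipschitz with locally finitely many jumps, and has total variation at most $L$ on each interval of length one.
\end{itemize}
The signals $w,\lambda$ may depend on the initial condition in any way, but $U,\Lambda,L$ may not.
\end{definition}

\begin{remark}\label{rem:class}
The second part of \textbf{S1} says that the force levels off along a prismatic axis, as $\tanh$ does. Definition \ref{def:slow} includes the following cases.
\begin{itemize}
\item[(a)] The law \eqref{eq:vbs}, if $q_d$ and its first three derivatives are bounded and $x_c(0)$ lies in a fixed bounded set. Take $U=U_0-u_{\tt ff}^{\top}z$, $\lambda=(\alpha,\beta,u_{\tt ff})$, and $w=x_c-q_d$. The rate $\dot x_c$ is bounded because $-R_cK_c$ is Hurwitz.
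\item[(b)] The same law with $\alpha_i,\beta_i$ varying at bounded rates in a compact subset of $(0,\infty)$, and with any filter for which $\dot x_c$ has a fixed bound.
\item[(c)] Any input with fixed bounds on $|u|$ and $|\dot u|$, and any input with a fixed bound on $|u|$ that is held over a fixed sampling period. Take $U=V(z)-\lambda^{\top}z$, $w=0$, and $\lambda=u$. This requires $V$ to satisfy \textbf{S1}, as it does for the arm of Section \ref{sec:app}.
\end{itemize}
\end{remark}

\noindent\textbf{Problem setting.} For slow energy-shaping laws and systems satisfying Assumption \ref{ass1}, determine:
\begin{itemize}
\item[\textbf{Q1}] the smallest growth of $T_\varepsilon$ with $v(0)$ that can be guaranteed;
\item[\textbf{Q2}] whether bounded solutions can be guaranteed under sufficiently small disturbances.
\end{itemize}

\begin{remark}\label{rem:linear}
Saturation alone is not an obstacle. Let $e$ be the unit tangent of a geodesic of $M$, and let $\alpha>0$. The bounded input $u=\nabla V\pm\alpha Me$ moves the arm along that geodesic with acceleration $\pm\alpha$. The arm thus stops in time $v(0)/\alpha$, after a distance $v(0)^2/(2\alpha)$. For bounded $q(0)$, it can then reach a given set point along a minimizing geodesic in time $O(1+v(0))$.
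\end{remark}

\subsection{Speed and direction in two degrees of freedom}\label{sec:dir}
Consider a system with position $s\in\rea^2$ and a smooth positive definite inertia matrix $N(s)$. Write
\begin{equation*}
\nu:=(\dot s^{\top}N\dot s)^{1/2},\qquad e:=\dot s/\nu,\qquad \zeta:=(s,e).
\end{equation*}
Thus $\zeta$ belongs to the unit tangent bundle $S\cong\rea^2\times\mathbb{S}^1$ of the metric $N$. Let $e^{\perp}$ be $e$ rotated by a right angle in this metric. Denote by $X$ the geodesic vector field on $S$, and by $Z$ the vector field that rotates $e$ towards $e^\perp$ at unit rate. Both preserve the Liouville volume, which is the volume used below.

Under the total generalized force
\begin{equation}\label{eq:force}
-\nabla\Phi_t(s)+\delta N(s)e,\qquad 0\le\delta\le1,
\end{equation}
the tangential and normal components of Newton's law are
\begin{equation}\label{eq:split}
\dot\nu=\delta-e^{\top}\nabla\Phi_t,\qquad \dot\zeta=\nu X-\nu^{-1}Y_{\Phi_t},\qquad Y_\Phi:=\big((e^{\perp})^{\top}\nabla\Phi\big)Z.
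\end{equation}

\subsection{Two results from KAM theory}
A vector $\omega\in\rea^2$ is \textit{Diophantine} if there are $\gamma,\tau>0$ with $|j\cdot\omega|\ge\gamma|j|^{-\tau}$ for all nonzero $j\in\mathbb{Z}^2$. A number $\varrho$ is Diophantine if $(1,\varrho)$ is, which holds for almost every $\varrho$. A \textit{Diophantine torus} is a smoothly embedded invariant two-torus with smooth coordinates $\theta\in\mathbb{T}^2$ in which the flow is $\dot\theta=\omega$, with $\omega$ Diophantine.

\begin{lemma}\label{lem:kam}
\begin{itemize}
\item[\textbf{(i)}] Let a real-analytic area-preserving planar map have a fixed point with eigenvalues $\exp(\pm2\pi i\varrho)$, where $\varrho$ is Diophantine. Then every neighborhood of this point contains a smooth invariant circle on which the map is smoothly conjugate to a Diophantine rotation.
\item[\textbf{(ii)}] If a smooth Hamiltonian system with two degrees of freedom has a Lagrangian Diophantine torus, then its Diophantine tori cover a set of positive Lebesgue measure in phase space.
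\end{itemize}
\end{lemma}
Part \textbf{(i)} is Moser's theorem \cite[\S\S32--34]{SM} if the Birkhoff normal form is nonlinear, and R\"ussmann's linearization theorem \cite{RUS} otherwise. Part \textbf{(ii)} is statement (v) in the introduction of \cite{EFK}, the Hamiltonian version of Herman's last geometric theorem \cite{FK}. Neither part needs a twist condition.

\section{Settling-time analysis}\label{sec:an}

The lower bound has two steps. We first select many invariant tori that enclose a common open set, and then estimate how many of them can be crossed in unit time. Until Section \ref{sec:upper}, we work with \eqref{eq:split} under the following assumption, and all unnamed constants depend only on $N$.

\begin{assumption}\label{ass2}
The vector field $X$ has a Diophantine torus in $S$.
\end{assumption}
Since $s\in\rea^2$, this requires a free motion along which both coordinates stay bounded.

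\subsection{A family of barriers}

\begin{lemma}\label{lem:fam}
Under Assumption \ref{ass2}, there are a family $\mathcal F$ of Diophantine tori whose union has outer volume $\mu>0$, a nonempty open set $\mathcal A\subset S$, a closed disc $Q\subset\rea^2$, an integer $r$, and constants $h,C>0$ with the following properties. Each $\mathcal T\in\mathcal F$ is the set $\{y=0\}$ in a chart $(\theta,y)\in\mathbb{T}^2\times[-h,h]$ lying over the interior of $Q$. The chart and its inverse have $C^{r+3}$ norms at most $C$. Moreover, with $\omega$ the frequency of $\mathcal T$:
\begin{itemize}
\item[\textbf{(i)}] $\mathcal T$ bounds a compact region that contains $\mathcal A$ and lies over the interior of $Q$.
\item[\textbf{(ii)}] $|X\theta-\omega|\le C|y|$ and $Xy=y^2A$, where $\|A\|_{C^r}\le C$.
\item[\textbf{(iii)}] If $G\in C^r(\mathbb{T}^2)$ has zero mean, then $\omega\cdot\partial_\theta\chi=G$ has a unique zero-mean solution, and $\|\chi\|_{C^1}\le C\|G\|_{C^r}$.
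\item[\textbf{(iv)}] For every $\Phi\in C^2(Q)$, the function $(Y_\Phi y)(\theta,0)$ has zero mean.
\item[\textbf{(v)}] If $\mathcal T'\in\mathcal F$ has a point with $|y|\le\epsilon\le1/C$, then $|y|\le2\epsilon$ on all of $\mathcal T'$.
\end{itemize}
\end{lemma}

\begin{proof}
The torus in Assumption \ref{ass2} is Lagrangian, since it lies in an energy level and is tangent to the Hamiltonian vector field. Hence Lemma \ref{lem:kam}\textbf{(ii)} applies. Each resulting torus lies in one energy level and rescales to a Diophantine torus in $S$. By Fubini's theorem, the union of the Diophantine tori in $S$ is not a null set.

Fix one such torus $\mathcal T$. Identify $S$ with the complement of a line in $\rea^3$. By the Jordan--Brouwer theorem, $\mathcal T$ bounds a compact region of $\rea^3$. The line is connected and unbounded, so it misses this region. This gives \textbf{(i)} for some $\mathcal A$ and $Q$.

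Extend $\theta$ to a tubular chart $(\theta,y)$, in which the volume is $\rho(\theta,y)\,d\theta\,dy$. After replacing $y$ by $\rho(\theta,0)y$, we have $\rho(\theta,0)=1$. On $\mathcal T$ we have $X\theta=\omega$ and $Xy=0$, so $\dive X=0$ reduces there to $\partial_y(Xy)=0$. Taylor's formula gives \textbf{(ii)}. Fourier series give \textbf{(iii)} for any integer $r>\tau+3$.

For \textbf{(iv)}, note that $Z$ rotates $e^\perp$ towards $-e$. Therefore,
\begin{equation*}
\dive Y_\Phi=-e^{\top}\nabla\Phi=-X\Phi=-\dive(\Phi X).
\end{equation*}
By the divergence theorem on the region in \textbf{(i)}, the field $Y_\Phi+\Phi X$ has zero flux through $\mathcal T$. Since $X$ is tangent to $\mathcal T$ and $\rho(\theta,0)=1$, this flux is $\pm\int(Y_\Phi y)(\theta,0)\,d\theta$.

We now make these choices uniform. Fix a Riemannian metric on $S$, and choose $h'>0$ such that the chart contains the $h'$-neighborhood of $\mathcal T$. The data $\mathcal A,Q,r,h,h',C$ can all be chosen from countable sets. In addition, the compact subsets of $S$ form a separable space under the Hausdorff distance. Hence the Diophantine tori split into countably many families, each with common data and with mutual Hausdorff distances below $h'$. The union of one of these families has positive outer volume. Call that family $\mathcal F$. Each of its tori lies in the chart of every other.

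To prove \textbf{(v)}, let $\mathcal T'\ne\mathcal T$. These tori are disjoint, because each is the closure of any of its orbits. Thus $1/y$ is smooth on $\mathcal T'$, and there
\begin{equation*}
X(1/y)=-A.
\end{equation*}
The restriction of $A$ to $\mathcal T'$ has zero mean and a uniformly bounded $C^r$ norm. By \textbf{(iii)} for $\mathcal T'$, the oscillation of $1/y$ on $\mathcal T'$ is at most a uniform constant $C'$. Consequently, $|1/y|\ge1/\epsilon-C'\ge1/(2\epsilon)$ on $\mathcal T'$ whenever $\epsilon\le1/(2C')$. Enlarging $C$ completes the proof.
\end{proof}

\subsection{Crossing the barriers}
Let $B\ge1$. We call $\Phi_t$ \textit{$B$-slow} if the curve $t\mapsto\nabla\Phi_t\in C^r(Q)$ is piecewise Lipschitz with locally finitely many jumps, has norm at most $B$, and has total variation at most $B$ on each interval of length one.

\begin{lemma}\label{lem:cross}
There are $c_1,C_1>0$ with the following property. Let $\Phi_t$ be $B$-slow, and let a solution of \eqref{eq:split} satisfy
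\begin{equation}\label{eq:budget}
\zeta(0)\in\mathcal A,\qquad \nu\ge C_1B\ \text{ on }[0,T],\qquad B\int_0^T\frac{dt}{\nu^2}\le c_1.
\end{equation}
Then $s(t)$ lies in the interior of $Q$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
Otherwise, we may assume that $s$ first reaches the boundary of $Q$ at time $T$. By Lemma \ref{lem:fam}\textbf{(i)}, $\zeta$ meets every torus of $\mathcal F$ during $[0,T]$. Split $[0,T]$ into intervals of length one and a final interval of length at most one.

Let $I$ be one of these intervals, and suppose that $\zeta(t_0)\in\mathcal T\in\mathcal F$ for some $t_0\in I$. Put
\begin{equation*}
\bar\nu:=\nu(t_0),\qquad \epsilon:=B/\bar\nu^2\le C_1^{-2}.
\end{equation*}
By \eqref{eq:split}, $|\dot\nu|=O(B)$. Hence $\bar\nu/2\le\nu\le2\bar\nu$ on $I$ if $C_1$ is large.

In the chart of $\mathcal T$, write $Y_t:=Y_{\Phi_t}$ and $G_t(\theta):=(Y_ty)(\theta,0)$. By Lemma \ref{lem:fam}\textbf{(iii)}--\textbf{(iv)}, we can solve $\omega\cdot\partial_\theta\chi_t=G_t$. The solution depends linearly on $\nabla\Phi_t$, so its $C^1$ norm and its total variation in $C^1$ over $I$ are $O(B)$. Define
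\begin{equation*}
F:=y+\nu^{-2}\chi_t(\theta),
\end{equation*}
and note that $|F-y|=O(\epsilon)$. Between jumps, \eqref{eq:split} gives, almost everywhere,
\begin{equation}\label{eq:Fdot}
\begin{aligned}
\dot F={}&\nu y^2A-\nu^{-1}(Y_ty-G_t)+\nu^{-1}\partial_\theta\chi_t\cdot(X\theta-\omega)\\
&-\nu^{-3}\partial_\theta\chi_t\cdot Y_t\theta-2\nu^{-3}\dot\nu\chi_t+\nu^{-2}\partial_t\chi_t.
\end{aligned}
\end{equation}
Let $K\ge1$. While $|y|\le K\epsilon<h$, the first five terms of \eqref{eq:Fdot} are
\begin{equation*}
O\big(\bar\nu K^2\epsilon^2+BK\epsilon/\bar\nu+B^2/\bar\nu^3\big)=O\big(K^2\epsilon B/\bar\nu\big).
\end{equation*}
The last term and the jumps together change $F$ by $O(\epsilon)$ over $I$. Integrating from $t_0$ in either direction, we obtain
\begin{equation*}
|y|\le C'\epsilon\,(1+K^2/C_1),
\end{equation*}
where $C'\ge1$ is independent of $K$ and $C_1$. Fix $K=3C'$, and take $C_1\ge K^2$ so large that $KC_1^{-2}<\min\{h,1/C\}$. The estimate then gives $|y|\le2C'\epsilon<K\epsilon$. Since $y$ is continuous and $y(t_0)=0$, this holds throughout $I$.

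By Lemma \ref{lem:fam}\textbf{(v)}, every torus of $\mathcal F$ met during $I$ is contained in the layer $|y|\le2K\epsilon$. This layer has volume at most $C''\epsilon$, with $C''$ independent of $C_1$. For an interval of length one, $\epsilon\le4B\int_I\nu^{-2}dt$. For the final interval, $\epsilon\le C_1^{-2}$. The layers cover all tori of $\mathcal F$, so
\begin{equation*}
\mu\le C''\big(4c_1+C_1^{-2}\big).
\end{equation*}
This is false for small $c_1$ and large $C_1$.
\end{proof}

\subsection{Lower bound for two degrees of freedom}

\begin{proposition}\label{pro:two}
Under Assumption \ref{ass2}, there are $c_0,C_0>0$, depending only on $N$, such that the following holds whenever $\Phi_t$ is $B$-slow and $\zeta(0)\in\mathcal A$. Write $\nu_0:=\nu(0)$.
\begin{itemize}
\item[\textbf{(i)}] If $\delta=0$ and $\nu_0\ge C_0B$, then $s(t)\in Q$ and $\nu(t)\ge\nu_0/2$ for $0\le t\le c_0\nu_0^2/B$.
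\item[\textbf{(ii)}] If $0<\delta\le1$ and $\nu_0\ge C_0B/\delta$, then $s(t)\in Q$ and $\nu(t)\ge(\nu_0+\delta t)/2$ for all $t\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
Normalize $\Phi_t$ to vanish at the center of $Q$. While $s\in Q$, the balance of the energy $\nu^2/2+\Phi_t(s)$ gives
\begin{equation}\label{eq:energy}
\nu(t)^2\ge\nu_0^2+2\delta\int_0^t\nu\,dt'-C_2B(1+t)
\end{equation}
for a constant $C_2$. Put $\ell(t):=(\nu_0+\delta t)/2$. Suppose that there is a first time $T$, in the stated range, at which $\nu=\ell$ or $s$ reaches the boundary of $Q$. Using $\nu\ge\ell$ on $[0,T]$ in \eqref{eq:energy}, we get
\begin{equation*}
\nu(T)^2-\ell(T)^2\ge\frac34\nu_0^2+\frac12\delta\nu_0T-C_2B(1+T).
\end{equation*}
In both cases, $\nu_0^2\ge C_0^2B$. In case \textbf{(i)} we have $BT\le c_0\nu_0^2$, and in case \textbf{(ii)} we have $\delta\nu_0\ge C_0B$. The right-hand side is therefore positive for small $c_0$ and large $C_0$, so $s(T)$ must lie on the boundary of $Q$.

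However, $\nu\ge C_0B/2$ on $[0,T]$. Moreover, $B\int_0^T\ell^{-2}dt$ is at most $4c_0$ in case \textbf{(i)}, and at most $4B/(\delta\nu_0)\le4/C_0$ in case \textbf{(ii)}. Thus \eqref{eq:budget} holds for small $c_0$ and large $C_0$, contradicting Lemma \ref{lem:cross}.
\end{proof}

\subsection{A matching controller without velocity measurements}\label{sec:upper}
We return to \eqref{eq:ph}, with arbitrary $n$ and a constant reference. Replace the term $K_cx_c$ in \eqref{eq:vbs} by a saturated one:
\begin{equation}\label{eq:new}
u=\nabla V(q)-\sigma(z),\qquad z=q-q_d+x_c,\qquad \dot x_c=-R_c\Big(\sigma(z)+\frac12\sigma(x_c)\Big).
\end{equation}
This is a slow energy-shaping law that measures only positions. Its structure and Lyapunov function follow \cite{LKOS,BCS}. What we add is the time estimate.

\begin{proposition}\label{pro:upper}
Let Assumption \ref{ass1} hold, let $q_d$ be constant, and fix $\alpha_i,\beta_i>0$ and a positive definite $R_c$. For each $\varepsilon>0$, there is $C_\varepsilon$ such that every solution of \eqref{eq:ph}, \eqref{eq:new} satisfies
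\begin{equation*}
T_\varepsilon\le C_\varepsilon\big(1+v(0)^2+|q(0)-q_d|+|x_c(0)|\big).
\end{equation*}
\end{proposition}

\begin{proof}
The function $H_d:=v^2/2+U_0(z)+U_0(x_c)/2$ is positive definite and radially unbounded, and $\dot H_d=-\dot x_c^{\top}R_c^{-1}\dot x_c$. The closed loop is autonomous, and $U_0$ grows at most linearly. Hence it suffices to prove the following: for each $h_0>0$, the decrease $H_d(0)-H_d(1)$ has a positive lower bound over all solutions with $H_d(0)\ge h_0$.

Suppose not. Then there is a sequence of solutions with $H_d(0)\ge h_0$ and $\int_0^1|\dot x_c|^2dt\to0$. Along it, $x_c(t)-x_c(0)\to0$ uniformly on $[0,1]$. Define $z_*$ by $\sigma(z_*)=-\sigma(x_c(0))/2$. Owing to the factor $1/2$, the points $z_*$ stay in a compact set. By \eqref{eq:new}, $\sigma(z)-\sigma(z_*)\to0$ in $L^2(0,1)$. Consequently,
\begin{equation}\label{eq:meas}
z-z_*\to0\quad\text{and}\quad q-\big(z_*+q_d-x_c(0)\big)\to0\quad\text{in measure on }[0,1].
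\end{equation}

We claim that $v\to0$ uniformly. Otherwise, along a subsequence, $\bar v:=\max_{[0,1]}v$ is bounded below by a positive number. The positive constants $k_1,\dots,k_4$ below are uniform along this subsequence. Since $\sigma$ is bounded, $v$ is uniformly Lipschitz. Thus $v\ge\bar v/2$ on an interval $J\subset[0,1]$ of length $k_1$. On $J$, Assumption \ref{ass1} gives $|\dot q|\ge k_2\bar v$ and $|\ddot q|\le k_3\bar v^2$.

Choose $k_4\le k_2/(2k_3)$ so small that $k_4/\bar v\le k_1$. Divide $J$ into pieces with lengths between $k_4/(2\bar v)$ and $k_4/\bar v$. On each piece, the component of $\dot q$ along its initial direction is at least $k_2\bar v/2$. Hence $q$ spends at most half of that piece in any given ball of radius $k_2k_4/16$. It therefore spends a total time of at least $k_1/2$ outside the ball. This contradicts \eqref{eq:meas} and proves the claim.

Integrating $\dot p=-\sigma(z)+O(v^2)$ over $[0,1]$ now gives $\sigma(z_*)\to0$. Therefore, $z_*\to0$ and $x_c(0)\to0$. Since $z(t)-z(0)\to0$ uniformly, \eqref{eq:meas} also gives $z(0)\to0$. Thus $H_d(0)\to0$, a contradiction.
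\end{proof}

\section{Application to a rail-mounted arm and to the PERA system}\label{sec:app}

Consider a carriage of mass $m_c>0$ at position $q_1$ on a horizontal rail. It carries a pan joint with vertical axis, angle $q_2$, and inertia $\mathcal I>0$. This is followed by a tilt joint, whose angle $q_3$ is measured from the vertical. The last link is massless, has unit length, and holds a unit point mass. With the first axis along the rail, the direction of the link is
\begin{equation*}
\xi=(\sin q_3\cos q_2,\ \sin q_3\sin q_2,\ \cos q_3).
\end{equation*}
All three joints are actuated. The model is \eqref{eq:ph} with
\begin{equation}\label{eq:arm}
M(q)=\begin{bmatrix}1+m_c&-\sin q_2\sin q_3&\cos q_2\cos q_3\\ -\sin q_2\sin q_3&\mathcal I+\sin^2q_3&0\\ \cos q_2\cos q_3&0&1\end{bmatrix},\qquad V(q)=g(1+\cos q_3).
\end{equation}
Put $s:=(q_2,q_3)$, $\kappa:=1/(1+m_c)$, and $b:=\sqrt{1-\kappa}$. Let $\bar q:=q_1+\kappa\xi_1(s)$ be the position of the center of mass along the rail. Completing the square gives
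\begin{equation}\label{eq:red}
v^2=\kappa^{-1}\dot{\bar q}^{\,2}+\nu^2,\qquad \nu^2=\dot s^{\top}N(s)\dot s:=b^2\dot\xi_1^2+\dot\xi_2^2+\dot\xi_3^2+\mathcal I\dot q_2^2.
\end{equation}
The matrices $N$ and $M$ are positive definite and periodic, so Assumption \ref{ass1} holds.

\subsection{A bounded quasi-periodic motion}
For $\mathcal I=0$, the metric $N$ is that of an oblate spheroid. We find a closed geodesic of the spheroid that does not wind around the pan axis, and show that a small pan inertia makes it elliptic.

\begin{lemma}\label{lem:arm}
For every $m_c<1/3$ sufficiently close to $1/3$, there is $\mathcal I_0\in(0,1)$ such that $N$ satisfies Assumption \ref{ass2} for almost every $\mathcal I\in(0,\mathcal I_0)$.
\end{lemma}

\begin{proof}
Note that $m_c\uparrow1/3$ corresponds to $b\uparrow1/2$. Introduce coordinates $(\eta,\varphi)$ by
\begin{equation*}
\xi=(1+\eta^2)^{-1/2}(\eta,\sin\varphi,\cos\varphi),\qquad\text{so that}\qquad q_2=\arg(\eta+i\sin\varphi).
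\end{equation*}
We only use curves $\eta(\varphi)$ with $\eta>0$ whenever $\sin\varphi=0$. They lie in the rectangle $|q_2|<\pi$, $0<q_3<\pi$, on which $s\mapsto\xi$ is a diffeomorphism onto its image. In particular, such a curve is closed in $\rea^2$ if it is $2\pi$-periodic.

Let a prime denote $d/d\varphi$. These curves are geodesics exactly when they solve the Euler--Lagrange equation of $\mathcal L=(\mathcal L_0^2+\mathcal I\,q_2'^{\,2})^{1/2}$, where
\begin{equation*}
\mathcal L_0^2=\frac{1}{1+\eta^2}+\frac{b^2+\eta^2}{(1+\eta^2)^3}\,\eta'^{\,2},\qquad q_2'=\frac{\eta\cos\varphi-\eta'\sin\varphi}{\eta^2+\sin^2\varphi}.
\end{equation*}
The Lagrangian is analytic, $\pi$-periodic in $\varphi$, and has positive second derivative in $\eta'$. Moreover, $\mathcal L=\mathcal L_0+\mathcal I\mathcal L_1+O(\mathcal I^2)$, with $\mathcal L_1=q_2'^{\,2}/(2\mathcal L_0)$.

\textit{Step 1: the unperturbed orbit.} For $\mathcal I=0$, the energy $E=-1/((1+\eta^2)\mathcal L_0)$ is conserved. A solution of amplitude $a>0$ has $E=-(1+a^2)^{-1/2}$ and
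\begin{equation*}
\eta'^{\,2}=(a^2-\eta^2)\frac{1+\eta^2}{b^2+\eta^2}.
\end{equation*}
Writing $\eta=a\cos\psi$, we obtain the phase equation and the period:
\begin{equation}\label{eq:period}
\psi'=\left(\frac{1+a^2\cos^2\psi}{b^2+a^2\cos^2\psi}\right)^{1/2},\qquad P=\int_0^{2\pi}\left(\frac{b^2+a^2\cos^2\psi}{1+a^2\cos^2\psi}\right)^{1/2}d\psi.
\end{equation}
As $a$ goes from $0$ to $\infty$, the period increases from $2\pi b$ to $2\pi$, and $P_E:=dP/dE>0$. For $b<1/2$, fix the unique $a$ with $P=\pi$, and let $E_*$ be its energy. The solution with $\psi(0)=0$ is $\eta_*=af$, where $f$ is even and $\pi$-periodic. As $b\uparrow1/2$, \eqref{eq:period} shows that $a\to0$ and that $f\to\cos2\varphi$ with all derivatives.

\textit{Step 2: the averaged perturbation.} For small $|\vartheta|$, define
\begin{equation*}
W(\vartheta):=\int_{-\pi/2}^{\pi/2}\mathcal L_1\big(\varphi,\eta_*(\varphi+\vartheta),\eta_*'(\varphi+\vartheta)\big)\,d\varphi.
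\end{equation*}
The substitution $\varphi\mapsto-\varphi$ shows that $W$ is even, so $W_\vartheta(0)=0$. The substitution $\varphi=ax$ gives
\begin{equation*}
aW(\vartheta)=\frac{1}{2\sqrt{1+a^2}}\int_{|x|\le\pi/(2a)}(1+a^2f^2)\frac{(f\cos ax-f'\sin ax)^2}{(f^2+a^{-2}\sin^2ax)^2}\,dx,
\end{equation*}
where $f,f'$ are evaluated at $ax+\vartheta$.

Let $|\vartheta|\le\pi/16$, and let $b$ be close to $1/2$. We have $a^{-1}|\sin ax|\ge2|x|/\pi$ on the domain of integration, and $f\ge1/2$ for $|x|\le1$. Hence the integrand and its first two $\vartheta$-derivatives are bounded by a fixed multiple of $(1+x^2)^{-2}$. By dominated convergence, as $b\uparrow1/2$,
\begin{equation*}
aW(\vartheta)\to\frac12\int_{\rea}\frac{\cos^22\vartheta}{(\cos^22\vartheta+x^2)^2}\,dx=\frac{\pi}{4\cos2\vartheta},
\end{equation*}
together with two derivatives. In particular, $aW_{\vartheta\vartheta}(0)\to\pi$. From now on, fix $b$ so close to $1/2$ that $W_{\vartheta\vartheta}(0)>0$.

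\textit{Step 3: an elliptic fixed point.} The Legendre transform of $\mathcal L$ has the form $\mathcal H_0-\mathcal I\mathcal L_1+O(\mathcal I^2)$. Near $(\eta,p_\eta)=(a,0)$, use the canonical coordinates $(\vartheta,E)$, where $E=\mathcal H_0$ and $\vartheta$ is the unperturbed time from the line $p_\eta=0$. To first order in $\mathcal I$, the rate $E'$ is $\mathcal I$ times the derivative of $\mathcal L_1$ along the unperturbed vector field, at fixed $\varphi$. The map from $\varphi=0$ to $\varphi=\pi$ is therefore
\begin{equation*}
\vartheta_1=\vartheta+\pi-P(E)+O(\mathcal I),\qquad E_1=E+\mathcal I\,\Gamma(\vartheta,E,\mathcal I),\qquad \Gamma(\vartheta,E_*,0)=W_\vartheta(\vartheta).
\end{equation*}
It preserves area and is analytic in $(\vartheta,E,\mathcal I)$ near $(0,E_*,0)$.

The equations $\vartheta_1-\vartheta=0$ and $\Gamma=0$ hold at $(0,E_*,0)$. There, their Jacobian determinant with respect to $(\vartheta,E)$ is $P_EW_{\vartheta\vartheta}(0)>0$. The implicit function theorem gives a fixed point that depends analytically on $\mathcal I$. The Jacobian $D$ of the map at this point has determinant one, so
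\begin{equation*}
2-\tr D=\det(D-I_2)=\mathcal I\,P_EW_{\vartheta\vartheta}(0)+O(\mathcal I^2).
\end{equation*}
For small $\mathcal I>0$, the eigenvalues are thus $\exp(\pm2\pi i\varrho)$, with $\varrho$ real and $d\varrho/d\mathcal I\ne0$. Hence $\varrho$ is Diophantine for almost every such $\mathcal I$.

\textit{Step 4: the torus.} For these values of $\mathcal I$, Lemma \ref{lem:kam}\textbf{(i)} gives a nearby invariant circle with Diophantine rotation number $\varrho_1$. Following it over $\varphi\in\rea/2\pi\mathbb{Z}$ yields an embedded invariant torus in $S$, whose return map is smoothly conjugate to the rotation by $2\varrho_1$. The return time, measured in arclength, is a smooth function on the circle. By Fourier series, it differs from a constant by a smooth coboundary. The flow on the torus is therefore smoothly conjugate to a linear flow with frequency proportional to $(1,2\varrho_1)$, which is Diophantine.
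\end{proof}

\subsection{Lower bound for the fully actuated arm}
The next proposition is the main result.

\begin{proposition}\label{pro:main}
Consider the arm \eqref{eq:arm}, with $m_c$ and $\mathcal I$ as in Lemma \ref{lem:arm}. There are constants $c,C>0$ and a nonempty open set $\mathcal O$ of initial conditions $(q,\dot q)$, invariant under positive scaling of $\dot q$, with the following property. For every slow energy-shaping law, there is $B\ge1$, depending only on the arm and on $U,\Lambda,L$, such that all solutions starting in $\mathcal O$ satisfy:
\begin{itemize}
\item[\textbf{(i)}] If $d=0$ and $v(0)\ge CB$, then
\begin{equation*}
v(t)\ge v(0)/4\qquad\text{for }0\le t\le c\,v(0)^2/B.
\end{equation*}
In particular, given $\varepsilon>0$ and a reference with bounded velocity, $T_\varepsilon\ge c\,v(0)^2/B$ for all large $v(0)$.
\item[\textbf{(ii)}] Let $0<\delta\le1$ and $v(0)\ge CB/\delta$. Under the disturbance $d=\frac{\delta}{2}\big(0,\,N(s)\dot s/\nu\big)$, which satisfies $|d|\le\delta$, we have
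\begin{equation*}
v(t)\ge\big(v(0)+\delta t\big)/4\qquad\text{for all }t\ge0.
\end{equation*}
\end{itemize}
\end{proposition}

\begin{proof}
Take $\mathcal A,Q,r$ from Lemma \ref{lem:fam}. Define $\mathcal O$ by the conditions $\nu>v/2$ and $(s,\dot s/\nu)\in\mathcal A$.

By \eqref{eq:red}, the kinetic energy decouples in the coordinates $(\bar q,s)$. Under \eqref{eq:slow}, the acceleration $\ddot{\bar q}=-\kappa\,\partial U/\partial z_1$ is bounded by \textbf{S1}. Along a given solution, put $\bar z(t):=\bar q(t)+w_1(t)$. Then $s$ moves with inertia $N$ under the force \eqref{eq:force}, where
\begin{equation*}
\Phi_t(s):=U\big(\bar z(t)-\kappa\xi_1(s),\ q_2+w_2(t),\ q_3+w_3(t),\ \lambda(t)\big).
\end{equation*}
The coefficient of $Ne$ is $0$ in case \textbf{(i)} and $\delta/2$ in case \textbf{(ii)}.

We show that $\Phi_t$ is $B$-slow, however fast the carriage moves. By \textbf{S1}, $\|\nabla\Phi_t\|_{C^r(Q)}$ is bounded. On an interval $I$ of length one, the variation caused by $w_2,w_3,\lambda$ is bounded by \textbf{S1} and \textbf{S2}. By the second part of \textbf{S1}, the variation caused by $\bar z$ is at most a constant times
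\begin{equation}\label{eq:var}
\int_I\frac{|\dot{\bar z}|}{1+\bar z^2}\,dt.
\end{equation}
If $|\dot{\bar q}|\le L$ somewhere on $I$, then \eqref{eq:var} is at most $2L+\sup|\ddot{\bar q}|$. Otherwise, $\bar z$ is monotone on $I$, and \eqref{eq:var} is at most $\pi$. Thus a single $B$ works for all solutions.

Both claims now follow from Proposition \ref{pro:two}, with $c=c_0/4$ and $C=4C_0$, because $v\ge\nu$ and $\nu(0)>v(0)/2$. Finally, $|d|\le\frac{\delta}{2}\|N\|^{1/2}\le\frac{\delta}{2}\sqrt{1+\mathcal I}\le\delta$.
\end{proof}

\begin{remark}
Propositions \ref{pro:upper} and \ref{pro:main} answer \textbf{Q1} for set-point regulation: the optimal order is $v(0)^2$, and position measurements suffice to attain it. Part \textbf{(ii)} answers \textbf{Q2} in the negative. For a well-posed feedback law, the disturbance can be recorded along the solution and replayed as an external signal. Hence the closed loop is not input-to-state stable, however small the admissible disturbances are.
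\end{remark}

\begin{remark}
By Remark \ref{rem:class}(c), part \textbf{(i)} also applies to open-loop optimal control. For this arm, any fixed slew-rate limit or sampling period raises the minimum settling time under bounded inputs from order $v(0)$, as in Remark \ref{rem:linear}, to order at least $v(0)^2$.
\end{remark}

\subsection{The controller with constant gains}
Let $K_c,R_c$ in \eqref{eq:vbs} be diagonal. In two cases, one joint obeys the scalar equations
\begin{equation}\label{eq:scalar}
m\ddot{\tilde q}=-\sigma(z),\qquad z=\tilde q+x_c,\qquad \dot x_c=-R_c\big(\sigma(z)+K_cx_c\big),
\end{equation}
where $\tilde q$ is its position error and we drop the joint index. The first case is the shoulder yaw of the PERA model in \cite[Section 4]{VBS}, for any reference, since that joint is decoupled and has constant inertia. The second is the carriage of \eqref{eq:arm}, with $m=1+m_c$ and $q_d=(0,0,\pi/2)$, when the other joints and their filters start at equilibrium. They remain there because $\nabla\xi_1(0,\pi/2)=0$.

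\begin{proposition}\label{pro:cubic}
Fix $m,\alpha,\beta,K_c,R_c,\varepsilon>0$. For all sufficiently large $\Omega$, the solution of \eqref{eq:scalar} with $\tilde q(0)=x_c(0)=0$ and $\dot{\tilde q}(0)=\Omega$ satisfies
\begin{equation*}
T_\varepsilon\ge\frac{K_cm^2\Omega^3}{256\,\alpha^3}.
\end{equation*}
\end{proposition}

\begin{proof}
Let $H_d:=m\dot{\tilde q}^2/2+U_0(z)+K_cx_c^2/2$, with initial value $H_0=m\Omega^2/2$. We have $\dot H_d=-\dot x_c^2/R_c$, $|x_c|\le\alpha/K_c$, and $|\dot x_c|\le2R_c\alpha$. Denote by $\Sigma(t)$ the total variation of $\sigma(z)$ on $[0,t]$. Since $\dot x_c(0)=0$ and $\ddot x_c=-R_cK_c\dot x_c-R_c\frac{d}{dt}\sigma(z)$, we have $\int_0^t|\dot x_c|\,dt'\le\Sigma(t)/K_c$. Therefore,
\begin{equation}\label{eq:loss}
H_0-H_d(t)\le2\alpha\,\Sigma(t)/K_c.
\end{equation}

Consider an interval of length at most $\Delta:=m\Omega/(8\alpha)$ on which $H_d\ge H_0/2$. On it, $\dot{\tilde q}$ changes by at most $\Omega/8$. If $|\dot{\tilde q}|\ge\Omega/4$ somewhere, then $|\dot{\tilde q}|\ge\Omega/8>2R_c\alpha$ throughout, for large $\Omega$. Thus $z$ is monotone, and $\Sigma$ increases by at most $2\alpha$. Otherwise, for large $\Omega$, we have $|\dot z|\le\Omega$ and
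\begin{equation*}
\alpha|z|\ge U_0(z)\ge\frac{H_0}{2}-\frac{H_0}{16}-\frac{\alpha^2}{2K_c}\ge\frac{H_0}{4}.
\end{equation*}
Then $\Sigma$ increases by at most $\Omega\Delta\alpha\beta\sech^2(\beta H_0/(4\alpha))$, which is again below $2\alpha$ for large $\Omega$.

By \eqref{eq:loss}, the first time $t$ with $H_d(t)=H_0/2$ satisfies $H_0/2\le(4\alpha^2/K_c)(t/\Delta+1)$. Hence, for large $\Omega$,
\begin{equation*}
t\ge\frac{m\Omega}{8\alpha}\left(\frac{K_cm\Omega^2}{16\alpha^2}-1\right)\ge\frac{K_cm^2\Omega^3}{256\,\alpha^3}.
\end{equation*}
When $|\tilde q|+|\dot{\tilde q}|\le\varepsilon$, the value of $H_d$ has a bound independent of $\Omega$. Thus $T_\varepsilon\ge t$ for large $\Omega$.
\end{proof}

\section{Concluding remarks and future work}\label{sec:con}

For set-point regulation of the frictionless arm \eqref{eq:arm}, with the parameters of Lemma \ref{lem:arm}, three orders of settling time appear. The controller of \cite{VBS} with constant diagonal gains can need cubic time or more. The best order attainable by slow energy shaping is quadratic. Bounded inputs without further restrictions achieve linear time. Thus tuning and bounded-rate variable gains cannot close the gap, nor can they give a global disturbance margin. None of our proofs uses the convergence claims of \cite{VBS} for moving references.

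The results concern large speeds in a model without friction or joint limits, and the constants in Proposition \ref{pro:main} are not explicit. Lemma \ref{lem:arm} covers a restricted range of parameters. Definition \ref{def:slow} excludes continuous feedback of measured or estimated velocities, filters with unbounded rates, and position-dependent forces that are not gradients. It would be interesting to know whether such nonconservative forces can restore linear settling time from position measurements alone while all controller states keep bounded rates.

\begin{thebibliography}{99}
\bibitem{VBS} J. van der Veen, P. Borja, and J. M. A. Scherpen, ``Trajectory tracking for robotic arms with input saturation and only position measurements,'' in \textit{Proc. 60th IEEE Conference on Decision and Control}, 2021. arXiv:2010.11712.
\bibitem{LKOS} A. Lor\'ia, R. Kelly, R. Ortega, and V. Santib\'a\~nez, ``On global output feedback regulation of Euler--Lagrange systems with bounded inputs,'' \textit{IEEE Transactions on Automatic Control}, vol. 42, 1997.
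\bibitem{BCS} P. Borja, C. Chan-Zheng, and J. M. A. Scherpen, ``Stabilization of physical systems via saturated controllers with only partial state measurements,'' arXiv:2109.08111, 2021.
\bibitem{WBS} T. C. Wesselink, P. Borja, and J. M. A. Scherpen, ``Saturated control without velocity measurements for planar robots with flexible joints,'' in \textit{Proc. 58th IEEE Conference on Decision and Control}, pp. 7093--7098, 2019.
\bibitem{LN} A. Lor\'ia and H. Nijmeijer, ``Bounded output feedback tracking control of fully actuated Euler--Lagrange systems,'' \textit{Systems \& Control Letters}, vol. 33, pp. 151--161, 1998.
\bibitem{ZAS} A. Zavala-R\'io, E. Agui\~naga-Ruiz, and V. Santib\'a\~nez, ``Global trajectory tracking through output feedback for robot manipulators with bounded inputs,'' \textit{Asian Journal of Control}, vol. 13, pp. 430--438, 2011.
\bibitem{NH} E. V. L. Nunes and L. Hsu, ``Global tracking for robot manipulators using a simple causal PD controller plus feedforward,'' \textit{Robotica}, vol. 28, 2010.
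\bibitem{ZZG} C. Zhao, J. Zhu, and L. Guo, ``On global regulatability of robot manipulators by classical PID,'' arXiv:2609.01207, 2026.
\bibitem{AKN} V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, \textit{Mathematical Aspects of Classical and Celestial Mechanics}. Springer, third ed., 2006.
\bibitem{GH} J. Guckenheimer and P. Holmes, \textit{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer, 1983.
\bibitem{SM} C. L. Siegel and J. K. Moser, \textit{Lectures on Celestial Mechanics}. Springer, 1971.
\bibitem{RUS} H. R\"ussmann, ``Stability of elliptic fixed points of analytic area-preserving mappings under the Bruno condition,'' \textit{Ergodic Theory and Dynamical Systems}, vol. 22, 2002.
\bibitem{EFK} L. H. Eliasson, B. Fayad, and R. Krikorian, ``Around the stability of KAM tori,'' \textit{Duke Mathematical Journal}, vol. 164, 2015. Cited with the numbering of arXiv:1311.7334.
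\bibitem{FK} B. Fayad and R. Krikorian, ``Herman's last geometric theorem,'' \textit{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, vol. 42, pp. 193--219, 2009.
\end{thebibliography}

\end{document}
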